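\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The Iterated Density Function: An Intrinsic Test of Clusterability with Optimal Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many samples are needed to test whether a distribution on an arbitrary metric space consists of $k$ clusters of a given size, in the formulation of Alon, Dar, Parnas and Ron. Their test uses $O(k/\eps)$ samples. The answer is $\Theta(k/(\eps\log k))$, so for fixed $\eps$ the decision can be made from fewer points than there are clusters. Our method iterates an aggregated ball count. The iterates are the moments of a probability measure on $[0,1]$, and this measure lets us extrapolate the growth of a greedy net. We also show that, for fixed dimension and accuracy, $O(k/\log k)$ samples suffice in Euclidean space with no slack in the cluster radius.
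\end{abstract}

\textbf{Keywords} ~~ clustering, algorithm validation, property testing, Ripley's $K$-function, unseen species

\section{Introduction}

Clustering is among the most studied tasks in unsupervised learning, and most clustering algorithms return $k$ groups whether or not the data contain them. This raises questions of \emph{validation}. Does the distribution behind the data consist of $k$ tight clusters? How many points must one see in order to know? Indices such as the silhouette coefficient \cite{rousseeuw} grade a clustering that has already been computed. We want to decide whether a good clustering exists, and to do so \emph{intrinsically}, from the pairwise distances of a sample.

Alon, Dar, Parnas and Ron \cite{adpr} gave the problem a precise form. A test must accept if the data split into $k$ clusters of size $b$. It must reject if every $k$ clusters of size $2b$ miss more than an $\eps$ fraction of the data. They showed that $O(k/\eps)$ samples suffice in every metric space. They also showed that, when size means diameter, no bound in terms of $k$ and $\eps$ exists for a factor below two. In $\R^d$, with size meaning radius, the factor can be one. There Blais, Ferreira Pinto and Harms \cite{bfh} give the bounds $O(dk\log k)$ and $\Omega(dk/\log(dk))$ for small constant $\eps$. All of these tests wait until the sample itself fails to be clusterable, which takes more than $k$ points. To our knowledge, $O(k/\eps)$ has remained the best bound for general metrics, and no test with $o(k)$ samples was known in either setting.

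Fewer samples are known to suffice when every cluster is a single point. The problem is then one of support size, for which the order $k/\log k$ is due to Valiant and Valiant \cite{vv11}; see also Wu and Yang \cite{wy}. The best published test, by Ferreira Pinto and Harms \cite{fph}, uses $O(k\log(1/\eps)/(\eps\log k))$ samples, and they ask whether the gap to the lower bound $\Omega(k/(\eps\log k))$ can be closed. Related work predicts the number of unseen species \cite{gt,osw,vv16}. These methods count how often each species occurs. In a metric space, closeness is not transitive, so there are no species to count.

\paragraph*{Contributions}
Our construction resembles the manifold density function of Holmgren, Quist, Schupbach, Fasy and Rieck \cite{mdf}, an adaptation of Ripley's $K$-function \cite{ripley} for validating manifold learning. The mass of a single ball depends on unknown local geometry. Their idea is to average it over the sample, so that only a global summary of the space is needed to interpret it. Our averages involve a growing union of balls. The global summary that results is a measure on $[0,1]$, and it plays the role of the missing species frequencies. We prove the following:
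\begin{enumerate}
\item The problem of \cite{adpr} for general metrics has sample complexity $\Theta(k/(\eps\log k))$, for both diameter and radius and with no slack in $k$ (Theorem~\ref{thm:main}). The test runs in polynomial time. The special case of point clusters closes the gap left in \cite{fph}.
\item In every metric space, $n$ samples predict the expected size of a greedy net on $N$ samples to within $o(N)$, whenever $N=o(n\log n)$ (Theorem~\ref{thm:predict}).
\item In $\R^d$, for fixed $d$ and small fixed $\eps$, testing with no slack in the radius has sample complexity $\Theta(k/\log k)$ (Theorem~\ref{thm:euclid}).
\end{enumerate}
Thus testing clusterability in an arbitrary geometry costs only a constant factor more than testing it for well-separated points.

\section{Background}

We collect the definitions and known results that the proofs use. Logarithms are natural.

\subsection{Fundamental Definitions from Metric Geometry}

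Let $(\X,\rho)$ be a separable metric space, let $P$ be a Borel probability measure on $\X$, and let $X_0,X_1,X_2,\dots$ be independent with law $P$. Fix a radius $r\ge0$. We write $B(x)$ for the closed ball of radius $r$ about $x$, and $B(S)=\bigcup_{x\in S}B(x)$.

\begin{definition}[Leaders]
Put $Z_0=\emptyset$. For $n\ge1$, call $X_n$ a \emph{leader} if $X_n\notin B(Z_{n-1})$. In that case put $Z_n=Z_{n-1}\cup\{X_n\}$, and otherwise put $Z_n=Z_{n-1}$. The \emph{leader curve} is $L(n)=\E|Z_n|$.
\end{definition}

The set $Z_n$ is a greedy net of the sample, and its points are more than $r$ apart. The procedure is known as the leader algorithm in clustering \cite{hartigan} and as random sequential adsorption in physics \cite{evans}. The general-metric test of \cite{adpr} rejects when it finds more than $k$ leaders.

\subsection{Fundamental Results from Statistics and Approximation}

\begin{theorem}[Hausdorff's Moment Theorem {\cite[\S VII.3]{feller}}]\label{thm:hausdorff}
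Suppose that $a_0=1$ and $\sum_{i=0}^j(-1)^i\binom ji a_{n+i}\ge0$ for all $n,j\ge0$. Then $a_0,a_1,\dots$ are the moments of a unique probability measure on $[0,1]$.
\end{theorem}

\begin{theorem}[Support Size Lower Bound \cite{vv11,wy}]\label{thm:support}
There are $c_0>0$ and $\eps_0\in(0,1)$ such that, for all large $k$, at least $c_0k/\log k$ samples are needed to distinguish the following cases with success probability $3/5$: a distribution on the positive integers has at most $k$ atoms, or every $k$ integers miss more than $\eps_0$ of its mass.
\end{theorem}

For a polynomial $F$, let $\|F\|$ be the sum of the absolute values of its coefficients. Appendix~\ref{app:poly} proves the next lemma. Part (a) is classical, and part (c) is from \cite{nr,sv}.

\begin{lemma}[Polynomials]\label{lem:poly}
Let $D\ge2$ and $M\ge1$ be integers.
\begin{enumerate}
\item[(a)] If $\deg F\le D$ and $|F|\le1$ on $[0,1]$, then $\|F\|\le3\cdot7^D$, and $|F'|\le2D^2$ on $[0,1]$.
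\item[(b)] There is a polynomial $F_D$ of degree at most $D$ with $F_D(0)=0$, $F_D(1)=1$ and
\[
0\le F_D(z)\le\Big(1+\frac{D^2}{4}\Big(\frac1z-1\Big)\Big)^{-1}\qquad(0<z\le1).
\]
\item[(c)] There is a polynomial $p_{D,M}$ of degree less than $D$ such that, on $[0,1]$, we have $|p_{D,M}|\le1$ and $|p_{D,M}(z)-z^M|\le2e^{-D^2/(2M)}$.
\end{enumerate}
\end{lemma}

\subsection{Clustering and Validation}

We use the definition of \cite{adpr}, stated for distributions as in \cite{bfh}. A finite data set corresponds to its uniform distribution.

\begin{definition}[Testing Clusterability]
A \emph{cluster of size $b$} is a closed set of diameter at most $b$ (the \emph{diameter cost}) or a closed ball of radius $b$ (the \emph{radius cost}). Fix one of the two costs. We call $P$ \emph{$(k,b)$-clusterable} if some $k$ clusters of size $b$ carry all of its mass. We call $P$ \emph{$\eps$-far} from $(k,b)$-clusterable if every $k$ such clusters miss more than $\eps$ of its mass.

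A \emph{test with slack $\sigma\ge1$} receives $k,b,\eps$ and independent samples from $P$. With probability at least $2/3$, it accepts if $P$ is $(k,b)$-clusterable and rejects if $P$ is $\eps$-far from $(k,\sigma b)$-clusterable.
\end{definition}

Take $r=b$ for the diameter cost and $r=2b$ for the radius cost. The diameter of a ball is at most twice its radius. Hence, for slack two and either cost, it suffices to distinguish the following hypotheses.
\begin{itemize}
\item[(H0)] Some $k$ sets of diameter at most $r$ carry all of the mass.
\item[(H1)] Every union of at most $k$ balls of radius $r$ misses more than $\eps$ of the mass.
\end{itemize}

\section{An Intrinsic Test of Clusterability}

Apart from its curvature correction and diagonal terms, the aggregated estimator of \cite{mdf} estimates $\Pr[X_1\in B(X_0)]$. This is the first term of the following sequence.

\begin{definition}[Iterated Density Function]
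Put $K_0(r)=1$ and, for $j\ge1$,
\[
K_j(r)=\Pr\big[X_i\in B(\{X_0,\dots,X_{i-1}\})\text{ for }i=1,\dots,j\big].
\]
\end{definition}

These numbers determine the leader curve. The recursion in the next proof is a discrete-time form of the rate equations for random sequential adsorption, which have long been used to compute series expansions \cite{dwj,evans}. We use only its signs.

\begin{theorem}[Moment Representation]\label{thm:rep}
There is a probability measure $\nu$ on $[0,1]$ such that, for all $j,n\ge0$,
\[
K_j(r)=\int s^j\,d\nu(s),\qquad a_n:=\Pr[X_{n+1}\text{ is a leader}]=\int(1-s)^n\,d\nu(s).
\]
Consequently, with the integrand extended continuously to $s=0$,
\begin{equation}\label{eq:curve}
L(n)=\int\frac{1-(1-s)^n}{s}\,d\nu(s).
\end{equation}
\end{theorem}

\begin{proof}
For a bounded measurable function $u$ of nonempty finite tuples $S$ of points, define
\[
(Au)(S)=\int_{B(S)}u(S,y)\,dP(y).
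\]
The operator $A$ is linear and preserves nonnegativity. Let $u_n(S)$ be the probability that no point of $S$ lies in $B(Z_n)$. Then $u_0=1$ and $a_n=\int u_n(x)\,dP(x)$.

The tuple $S$ avoids $B(Z_n)$ but meets $B(Z_{n+1})$ exactly when $X_{n+1}\in B(S)$ and the longer tuple $(S,X_{n+1})$ avoids $B(Z_n)$. Since $X_{n+1}$ is independent of $Z_n$, this gives
\[
u_n-u_{n+1}=Au_n .
\]
Applying this identity $j$ times and integrating over one-point tuples, we obtain
\[
\sum_{i=0}^j(-1)^i\binom ji a_{n+i}=\int(A^ju_n)(x)\,dP(x)\ge0 .
\]
Theorem~\ref{thm:hausdorff}, followed by the reflection $s\mapsto1-s$, provides $\nu$ with $a_n=\int(1-s)^n\,d\nu$. At $n=0$, the left side of the last display is $\int s^j\,d\nu$ and the right side is $K_j(r)$. Finally, $L(n)=\sum_{i<n}a_i$ gives \eqref{eq:curve}.
\end{proof}

\begin{example}[Species and Overlapping Balls]
If $r=0$ and $P$ is discrete with masses $p_i$, then $\nu=\sum_ip_i\delta_{p_i}$, and \eqref{eq:curve} is the expected number of distinct species in $n$ draws. If $r=1$ and $P$ is uniform on $\{0,1,2\}\subset\R$, then $\nu=\frac13\delta_{1/3}+\frac23\delta_1$. Here $K_1=7/9$, and $L(n)\to\int d\nu/s=5/3$. Note that $\nu$ is not the law of the ball mass $P(B(X_0))$, which takes the values $2/3$ and $1$.
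\end{example}

\subsection{Separating the Two Hypotheses}

The hypotheses concern the best choice of centers, while $\nu$ describes a greedy choice. Even so, $\nu$ tells them apart.

\begin{lemma}[Separation]\label{lem:sep}
Let $k\ge1$, $0<\eps\le1$ and $\ell=\eps/(2k)$. Then
\[
\text{\upshape(H0)}\ \Longrightarrow\ \int\frac{d\nu(s)}{s}\le k,
\qquad\qquad
\text{\upshape(H1)}\ \Longrightarrow\ \int\frac{d\nu(s)}{s+\ell}\ge k+\frac{\eps k}{3}.
\]
In particular, $\nu(\{0\})=0$ under {\upshape(H0)}.
\end{lemma}

\begin{proof}
Under (H0), each of the $k$ sets contains at most one leader, so $L(n)\le k$. Let $n\to\infty$ in \eqref{eq:curve} and use monotone convergence.

Now assume (H1), and run the leader algorithm forever. Let $\tau_j$ be the index of the $j$th leader, and let $q_j$ be the mass outside the balls about the first $j$ leaders, with $\tau_0=0$ and $q_0=1$. Almost surely, a further leader appears if and only if $q_j>0$. If $q_j=0$, put $q_i=0$ and $\tau_i=\infty$ for $i>j$.

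Given the sequence of leaders, the waiting times $\tau_{i+1}-\tau_i$ are independent and geometric with success probabilities $q_i$. Such a waiting time $\tau$ satisfies $\E(1+\ell)^{-\tau}=q_i/(q_i+\ell)$. By Theorem~\ref{thm:rep},
\begin{equation}\label{eq:resolvent}
\int\frac{d\nu(s)}{s+\ell}=\sum_{n\ge0}\frac{a_n}{(1+\ell)^{n+1}}
=\E\sum_{j\ge1}(1+\ell)^{-\tau_j}=\E R_0,
\quad\text{where}\quad
R_i=\sum_{j>i}\ \prod_{m=i}^{j-1}\frac{q_m}{q_m+\ell}.
\end{equation}

We bound $R_0$ for every sequence of leaders. The numbers $w_j=q_{j-1}-q_j$ are masses of disjoint sets, each contained in a ball of radius $r$. By (H1), the $k$ largest of them sum to at most $1-\eps$. Let $w$ be the $k$th largest, so that $0\le w\le1/k$. For every $i\ge0$,
\[
1-q_i=\sum_{j\le i}w_j\le iw+\sum_{j\ge1}(w_j-w)_+\le iw+1-\eps-kw .
\]
That is, $q_i\ge y_i:=\eps+(k-i)w$.

We claim that $R_i\ge y_i/(w+\ell)$. If $w=0$, then every $q_m\ge\eps$, and summing a geometric series gives $R_i\ge\eps/\ell$. If $w>0$, the claim is trivial when $y_i\le0$, which holds for all large $i$. When $y_i>0$, downward induction gives
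\[
R_i=\frac{q_i}{q_i+\ell}\,(1+R_{i+1})\ge\frac{y_i}{y_i+\ell}\Big(1+\frac{y_i-w}{w+\ell}\Big)=\frac{y_i}{w+\ell}.
\]
This proves the claim. Therefore
\[
R_0\ge\frac{kw+\eps}{w+\ell}=k+\frac{\eps/2}{w+\ell}\ge k+\frac{\eps k}{2+\eps}\ge k+\frac{\eps k}{3},
\]
and \eqref{eq:resolvent} completes the proof.
\end{proof}

\subsection{The Cluster Score}

We next estimate the leader curve. A single run of the algorithm is too noisy. If the close pairs of the sample form a complete bipartite graph with sides $n/3$ and $2n/3$, the first point decides whether there are $n/3$ or $2n/3$ leaders. Averaging over the order removes this effect.

Join two sample indices when their points are within distance $r$. For the resulting graph $G$, let $f(G)$ be the expected number of leaders when the vertices are processed in uniformly random order, with $f(\emptyset)=0$. The next lemma is a form of the stability of random greedy independent sets due to Censor-Hillel, Haramaty and Karnin \cite{chk}. We include a direct proof.

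\begin{lemma}[Stability]\label{lem:stable}
For every finite graph $G$ and every vertex $v$, we have $|f(G)-f(G-v)|\le1$.
\end{lemma}

\begin{proof}
We use induction on the number $n$ of vertices, the case $n=1$ being clear. Let $N[u]$ consist of $u$ and its neighbors. Conditioning on the first vertex gives
\[
nf(G)=n+\sum_uf(G-N[u]),\qquad(n-1)f(G-v)=n-1+\sum_{u\ne v}f(G-N[u]-v).
\]
When we subtract, the terms with $u$ adjacent to $v$ cancel. Thus
\[
n\big(f(G)-f(G-v)\big)=1+\big(f(G-N[v])-f(G-v)\big)+\sum_{u\notin N[v]}\big(f(G-N[u])-f(G-N[u]-v)\big).
\]
By induction, deleting the neighbors of $v$ one at a time, the second term on the right is at most $\deg v$ in absolute value. The sum has $n-1-\deg v$ terms, each at most one in absolute value. So the right side is at most $n$ in absolute value.
\end{proof}

Let $\widehat L(n)$ be the average number of leaders over $n$ independent random orders of $X_1,\dots,X_n$, and put $\widehat L(0)=0$. Then
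\begin{equation}\label{eq:var}
\E\widehat L(n)=L(n),\qquad\Var\widehat L(n)\le2n .
\end{equation}
The first identity follows from exchangeability. For the second, given the sample, $\widehat L(n)$ has mean $f(G)$ and variance at most $n$. The Efron--Stein inequality \cite[Ch.~3]{blm} and Lemma~\ref{lem:stable} give $\Var f(G)\le\sum_v\E(f(G)-f(G-v))^2\le n$.

We combine these estimates with weights from a Chebyshev-type polynomial, following the polynomial method for support size \cite{wy,fph}.

\begin{definition}[Cluster Score]
For large $k$, put $D=\lfloor(\log k)/16\rfloor$ and $h=\lceil8k/(D^2\eps)\rceil$. Write the polynomial of Lemma~\ref{lem:poly}(b) as $F_D(z)=\sum_{l=1}^Dc_lz^l$. The \emph{cluster score} is
\[
\mathcal S=\sum_{l=1}^Dc_l\,\widehat L(lh).
\]
It uses $Dh\le C_0k/(\eps\log k)$ samples, where $C_0\ge1$ is an absolute constant.
\end{definition}

\begin{proposition}[Correctness of the Score]\label{prop:score}
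Let $k$ be large and $k^{-1/6}\le\eps\le1$. The test that accepts when $\mathcal S\le k+\eps k/6$ distinguishes {\upshape(H0)} from {\upshape(H1)} with error probability $O(k^{-1/4})$.
\end{proposition}

\begin{proof}
Put $z=(1-s)^h$. Since $\sum_lc_l=1$, equations \eqref{eq:curve} and \eqref{eq:var} give
\[
\E\mathcal S=\int\frac{1-F_D(z)}{s}\,d\nu(s).
\]
We have $1/z-1\ge hs$ for $s<1$, and $D^2h/4\ge1/\ell$ with $\ell=\eps/(2k)$. So Lemma~\ref{lem:poly}(b) gives $0\le F_D(z)\le\ell/(s+\ell)$ for all $s\in[0,1]$. Hence
\[
\frac1{s+\ell}\le\frac{1-F_D(z)}{s}\le\frac1s ,
\]
where the left inequality extends to $s=0$ by continuity. By Lemma~\ref{lem:sep}, $\E\mathcal S\le k$ under (H0), and $\E\mathcal S\ge k+\eps k/3$ under (H1).

Lemma~\ref{lem:poly}(a) gives $\|F_D\|\le3\cdot7^D\le3k^{1/8}$. By \eqref{eq:var} and the triangle inequality in $L^2$,
\[
\Var\mathcal S\le2Dh\,\|F_D\|^2=O(k^{5/4}/\eps).
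\]
By Chebyshev's inequality, $\mathcal S$ deviates from its mean by $\eps k/6$ or more with probability $O(k^{-3/4}\eps^{-3})=O(k^{-1/4})$.
\end{proof}

\subsection{Clusterability in General Metric Spaces}

We now remove the restriction on $\eps$ and match the result with a lower bound. The lower bound is a routine consequence of Theorem~\ref{thm:support}, as noted for support size in \cite{bfh,fph}.

\begin{theorem}[Sample Complexity of Clusterability]\label{thm:main}
There are absolute constants $c,C,k_0,\eps_1>0$ such that the following hold for both costs.
\begin{enumerate}
\item[(i)] For all $k\ge2$ and $\eps\in(0,1)$, there is a test with slack two that works in every separable metric space. It uses at most $Ck/(\eps\log k)$ samples and reads only their pairwise distances.
\item[(ii)] For $k\ge k_0$, $\eps\le\eps_1$ and $b>0$, a test with any slack needs at least $ck/(\eps\log k)$ samples, even on the real line.
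\end{enumerate}
\end{theorem}

\begin{proof}
(i) For bounded $k$, the $O(k/\eps)$ test of \cite{adpr} suffices, so let $k$ be large. All $o(1)$ terms below are uniform in $\eps$ and $P$. The plan is to cover most of the mass greedily and apply the score to the rest.

Put $m=\lceil k/(\eps\log k)\rceil$ and $m'=\lceil4C_0\rceil m$. Run the leader algorithm on $m+m'$ samples. Let $k'=k-|Z_m|$, and let $W$ be the number of the last $m'$ samples that lie outside $B(Z_m)$. Apply the first of the following rules that fits.
\begin{enumerate}
\item If $|Z_{m+m'}|>k$ or $W>m'\eps\log^2k$, reject.
\item If $k'<\sqrt k$ or $W<m'\eps/2$, accept.
\item Run the test of Proposition~\ref{prop:score} on those $W$ samples, with parameters $k'$ and $\eps'=m'\eps/(2W)$.
\end{enumerate}
When rule 3 is reached, $k'\ge\sqrt k$ and $1\ge\eps'\ge1/(2\log^2k)\ge(k')^{-1/6}$. The number of samples it needs is at most
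\[
\frac{C_0k'}{\eps'\log k'}\le\frac{4C_0k}{m'\eps\log k}\,W\le W .
\]
Let $q=1-P(B(Z_m))$. Given $Z_m$ and $W$, the retained samples are independent, and their law $P'$ is $P$ conditioned on the complement of $B(Z_m)$.

Assume (H0). There are never more than $k$ leaders. Since $a_n$ is nonincreasing,
\[
\E W=m'a_m\le m'L(m)/m\le m'\eps\log k .
\]
So rule 1 applies with probability at most $1/\log k$. The leaders in $Z_m$ lie in distinct sets of (H0), and each such set is contained in the ball about its leader. Thus $P'$ satisfies (H0) with $k'$ sets, and rule 3 errs with probability $o(1)$.

Assume (H1), and condition on $Z_m$. If $|Z_m|>k$, the test rejects. Otherwise $q>\eps$. Since $m'\eps\ge k/\log k$, we have $W\ge m'q/2>m'\eps/2$ with probability $1-o(1)$. While there are at most $k$ leaders, each new sample is a leader with conditional probability more than $\eps$. So if $k'<\sqrt k$, rule 1 applies with probability $1-o(1)$. Hence the test accepts by rule 2 with probability $o(1)$.

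Any $k'$ balls, together with the balls about $Z_m$, miss more than $\eps$ of the mass of $P$. They therefore miss more than $\eps/q$ of the mass of $P'$. When $W\ge m'q/2$ we have $\eps/q\ge\eps'$, so $P'$ satisfies (H1) with $k'$ and $\eps'$. Rule 3 again errs with probability $o(1)$.

(ii) Take $\eps_1=\eps_0/2$ and $\alpha=\eps/\eps_0\le1/2$. Given a distribution $P_0$ on the positive integers, form $P=(1-\alpha)\delta_0+\alpha P_0$. Place the integer $i$ at $4\sigma bi\in\R$, where $\sigma$ is the slack. A cluster of size $\sigma b$ then contains at most one atom.

If $P_0$ has at most $k-1$ atoms, then $P$ is $(k,b)$-clusterable. Suppose instead that every $k-1$ integers miss more than $\eps_0$ of $P_0$. Then any $k$ clusters either miss the origin, whose mass exceeds $\eps$, or miss more than $\alpha\eps_0=\eps$ elsewhere.

By Markov's inequality, $n$ samples of $P$ can be simulated from at most $15\alpha n$ samples of $P_0$, except with probability $1/15$. Since $2/3-1/15=3/5$, Theorem~\ref{thm:support} gives $15\alpha n\ge c_0(k-1)/\log(k-1)$.
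\end{proof}

\subsection{Predicting Unseen Clusters}

The representation also answers the metric version of the question of Good and Toulmin \cite{gt}: how many leaders would a larger sample contain?

\begin{theorem}[Extrapolation of the Leader Curve]\label{thm:predict}
There are absolute constants $c,C>0$ such that, for all $N\ge n\ge2$, some estimator $\widetilde L$ based on the pairwise distances of $n$ samples satisfies
\[
\Big(\E\big(\widetilde L-L(N)\big)^2\Big)^{1/2}\le CN\,n^{-cn/N}
\]
for every $\X$, $P$ and $r$.
\end{theorem}

\begin{proof}
We may assume that $n$ is large. Put $D=\lfloor(\log n)/16\rfloor$ and $h=\lfloor n/(D+1)\rfloor$. Write $N=Mh+i$ with $0\le i<h$, so that $2\le M\le4DN/n$. Define
\[
F(z)=1-M\int_z^1p_{D,M-1}(u)\,du=\sum_{l=0}^Dc_lz^l,
\qquad\widetilde L=\sum_{l=0}^Dc_l\,\widehat L(i+lh).
\]
This uses at most $n$ samples. We have $F(1)=1$. By Lemma~\ref{lem:poly}(c), on $[0,1]$ we have $|F|\le1+M$ and
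\[
|F(z)-z^M|\le\delta M(1-z),\qquad\delta=2e^{-D^2/(2M)}\le2e^{-Dn/(8N)} .
\]
Put $z=(1-s)^h$, so that $1-z\le hs$. By \eqref{eq:curve},
\[
|\E\widetilde L-L(N)|\le\int(1-s)^i\,\frac{|F(z)-z^M|}{s}\,d\nu(s)\le\delta Mh\le\delta N .
\]
By \eqref{eq:var} and Lemma~\ref{lem:poly}(a), the standard deviation of $\widetilde L$ is at most $3\cdot7^D(1+M)\sqrt{2n}=O(Nn^{-3/8}\log n)$. Adding the two bounds proves the theorem.
\end{proof}

The error is $o(N)$ when $N=o(n\log n)$. For species this range is due to \cite{osw,vv16}, and it cannot be extended even in that case \cite{osw}.

\subsection{Euclidean Clusters Without Slack}

In Euclidean space the slack can be removed. We replace greedy nets by optimal covers inside the cubes of a randomly shifted grid, a device of Hochbaum and Maass \cite{hm}. We then extrapolate the aggregate over the cubes. This test uses the coordinates of the samples.

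\begin{theorem}[Euclidean Clusterability]\label{thm:euclid}
For the radius cost in $\R^d$ and all $k\ge2$, there is a test with slack one that uses at most $C(d,\eps)\,k/\log k$ samples. For $\eps\le\eps_1$, this dependence on $k$ is optimal.
\end{theorem}

\begin{proof}
Optimality is Theorem~\ref{thm:main}(ii). For bounded $k$ we use the test of \cite{adpr,bfh}, so let $k$ be large. Rescale so that $b=1$. Constants in this proof depend only on $d$ and $\eps$.

\emph{Step 1: a separating quantity.} Partition $\R^d$ by a uniformly shifted grid of cubes of side $a$, where $(1+2/a)^d\le1+\eps/200$. For a finite subset $S$ of a cube, let $g(S)$ be the least number of unit balls that cover $S$. It is bounded by a constant $g_0$. Fix the grid, let $\Pi$ be a Poisson process of intensity $tP$, and put
\[
\Gamma=\sum_Q\E\,g(\Pi\cap Q),\qquad x_Q=tP(Q).
\]
Here $Q$ ranges over the cubes of positive mass, and $t$ is chosen below.

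Suppose that $k$ unit balls carry $P$. Each meets at least one cube, and at most $(1+2/a)^d$ cubes on average over the shift. By Markov's inequality, with probability at least $19/20$ the grid has at most $k+\eps k/10$ incidences between balls and cubes. For such a grid, $\Gamma\le k+\eps k/10$.

Suppose that $P$ is $\eps$-far from $(k,1)$-clusterable. Cover each $\Pi\cap Q$ optimally. Unions of at most $g_0$ balls have finite VC dimension. So on $j$ independent points, their empirical measures deviate uniformly from their true measures by at most $C_1/\sqrt{j+1}$ in expectation \cite[Chs.~3--4]{dl}. Taking $C_1\ge1$ also covers empty cubes. A Poisson variable $j$ of mean $x$ has $\E(j+1)^{-1}=(1-e^{-x})/x$. By the Jensen and Cauchy--Schwarz inequalities, the expected mass missed by the covers is at most
\[
C_1\sum_Q\sqrt{P(Q)(1-e^{-x_Q})/t}\le C_1\Big(\frac1t\sum_Q(1-e^{-x_Q})\Big)^{1/2}\le C_1\sqrt{\Gamma/t}.
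\]
Choose $t=C_2k$, where $C_1\sqrt{2/C_2}\le\eps^2/30$. If $\Gamma\le2k$, the covers miss at most $\eps/2$ with probability at least $1-\eps/15$. In that event they use at least $k(1+\eps/2)$ balls. Otherwise we could assign each covered point to one ball, keep the $k$ heaviest balls, and miss less than $\eps$ in total. So, whether or not $\Gamma\le2k$,
\[
\Gamma\ge(1-\eps/15)(1+\eps/2)k\ge k+2\eps k/5 .
\]
It therefore suffices to estimate $\Gamma$ to within $\eps k/10$ with probability $1-o(1)$, and to compare the estimate with $k+\eps k/4$.

\emph{Step 2: approximation.} Let $\gamma_{Q,j}\in[0,g_0]$ be the mean of $g$ on $j$ independent points from $P(\cdot\mid Q)$. Then
\begin{equation}\label{eq:gamma}
\Gamma=\sum_Q\sum_{j\ge1}\gamma_{Q,j}\,\frac{x_Q^j}{j!}\,e^{-x_Q}.
\end{equation}
Since $\sum_Qx_Q=t$, Markov's inequality shows that the terms with $j>J$ contribute at most $g_0t/J$. Suppose that a function $\psi$ satisfies
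\begin{equation}\label{eq:psi}
|\psi(x)-e^{-x}|\le\eta\,(1+x)^{-J}\qquad(x\ge0).
\end{equation}
Replacing $e^{-x_Q}$ by $\psi(x_Q)$ in the remaining terms changes their sum by at most $2g_0\eta t$. Fix constants $J$ and $\eta$ that make both errors at most $\eps k/40$.

For a large integer $M$, put $D_1=\lceil\kappa\sqrt M\rceil$, $D_2=\lceil\beta\sqrt M\rceil$ and
\[
H=p_{D_2,M}\cdot F_{D_1}^J,\qquad\psi(x)=H(e^{-x/M}).
\]
By Lemma~\ref{lem:poly}(a) and (b), we have $1-8\kappa^2x\le F_{D_1}(e^{-x/M})\le(1+\kappa^2x/4)^{-1}$. Together with part (c), this gives
\[
|\psi(x)-e^{-x}|\le2e^{-\beta^2/2}(1+\kappa^2x/4)^{-J}+8J\kappa^2xe^{-x}.
\]
Choosing first the constant $\kappa$ small and then the constant $\beta$ large yields \eqref{eq:psi}. Moreover $H(0)=0$, $|H|\le1$ on $[0,1]$, and $\deg H\le D:=D_2+JD_1\le C_3\sqrt M$. Take $M=\lfloor(\log k)^2/(16C_3)^2\rfloor$, so that $\|H\|\le3k^{1/8}$.

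\emph{Step 3: estimation.} Draw a Poisson number of samples with mean $n=tD/M=\Theta(k/\log k)$, and let $N_Q$ of them fall in $Q$. Write $H(z)=\sum_{l=1}^Dc_lz^l$ and put $\omega(i)=\sum_lc_l(1-l/D)^i$, with $0^0=1$. The Poisson generating function gives $\E\,\omega(N_Q)=\psi(x_Q)$. Define
\[
Y_Q=\sum_{j=1}^{\min(J,N_Q)}\Big(\frac tn\Big)^j\omega(N_Q-j)\sum_{|S|=j}g(S),
\]
where $S$ ranges over the choices of $j$ of the samples in $Q$. Given $N_Q$, the inner sum has mean $\binom{N_Q}{j}\gamma_{Q,j}$. Also
\[
\E\Big[\binom{N_Q}{j}\omega(N_Q-j)\Big]=\frac{(nP(Q))^j}{j!}\,\E\,\omega(N_Q).
\]
Hence $\E Y_Q=\sum_{j=1}^J\gamma_{Q,j}\,x_Q^j\,\psi(x_Q)/j!$. By \eqref{eq:gamma} and Step 2, the mean of $\sum_QY_Q$ is within $\eps k/20$ of $\Gamma$.

We have $|\omega(i)|\le\|H\|(1-1/D)^i$. Since binomial probabilities are at most one, $\binom{N_Q}{j}(1-1/D)^{N_Q-j}\le D^j$. As $tD/n=M$, it follows that $|Y_Q|\le g_0JM^J\|H\|\le k^{1/8+o(1)}$. The $Y_Q$ are independent, and $Y_Q=0$ when $N_Q=0$. So their sum has variance at most $nk^{1/4+o(1)}=o(k^2)$. With probability $1-o(1)$, it lies within $\eps k/20$ of its mean and at most $2n$ samples are drawn. Stopping at $2n$ samples gives the required test.
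\end{proof}

\section{Desiderata}

We record three further properties of the test for general metrics.

\subsection{Robustness}

A test that looks for $k+1$ separated points can be misled by a single outlier. The cluster score tolerates many. By Lemma~\ref{lem:stable}, replacing one sample changes $f$ by at most two. It therefore changes the mean of $\mathcal S$ given the sample by at most $2\|F_D\|\le6k^{1/8}$. The bound on the variance due to the random orders holds for every sample. Hence Proposition~\ref{prop:score} remains true if an adversary replaces up to $\eps k^{7/8}/72$ samples before the orders are drawn. The margin $\eps k/6$ in its proof becomes $\eps k/12$.

\subsection{Computation}

One run of the leader algorithm on $n$ points makes $O(n^2)$ distance comparisons. The score uses at most $n$ runs for each of $D=O(\log k)$ sample sizes. So the test of Theorem~\ref{thm:main} takes $O(n^3\log k)$ operations, where $n=O(k/(\eps\log k))$. It never computes $\nu$ and solves no optimization problem.

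\subsection{Intrinsic Properties}

The test reads one bit for each pair of samples, namely whether their distance is at most $r$. It needs no dimension, density or curvature. The triangle inequality was used only to pass from clusters to (H0) and (H1). Theorems~\ref{thm:rep} and~\ref{thm:predict} therefore hold for any measurable, reflexive and symmetric notion of similarity. For instance, they predict the expected number of items that survive greedy removal of near-duplicates from a larger independent sample.

\section{Discussion}

The iterated density function assigns to every distribution on a metric space a measure that behaves like a list of species frequencies. With it, we showed that testing clusterability in general metric spaces has sample complexity $\Theta(k/(\eps\log k))$, and that greedy nets can be extrapolated as far as species counts can. Two questions remain. Theorem~\ref{thm:euclid} is tight in $k$ only, and the joint dependence on $d$, $k$ and $\eps$ without slack is open. It would also be useful to know whether the optimal $k$-means or $k$-median cost can be approximated from as few samples, with no slack in $k$.

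\appendix

\section{Properties of the Polynomials}\label{app:poly}

We prove Lemma~\ref{lem:poly}. Let $T_j$ be the Chebyshev polynomial with $T_j(\cos\theta)=\cos j\theta$.

\begin{proof}[Proof of (a)]
Expand $F(z)=\sum_{j=0}^Db_jT_j(2z-1)$. The $b_j$ are the cosine coefficients of a function bounded by one, so $|b_j|\le2$. Let $t_j=\|T_j(2z-1)\|$. Then $t_0=1$ and $t_1=3$, and the Chebyshev recurrence gives $t_{j+1}\le6t_j+t_{j-1}$. Hence $t_j\le7^j$ and $\|F\|\le2\sum_{j\le D}7^j\le3\cdot7^D$. The bound on $F'$ is A.~A.~Markov's inequality for polynomials, rescaled to $[0,1]$.
\end{proof}

\begin{proof}[Proof of (b)]
Put $\lambda=\tan^2(\pi/(2D))$. Since $\tan x\le4x/\pi$ on $[0,\pi/4]$, we have $\lambda\le4/D^2$. Define
\[
F_D(z)=\frac{\lambda z}{1+\lambda-z}\cdot\frac12\Big(1-T_D\Big(\frac{2z}{1+\lambda}-1\Big)\Big).
\]
The second factor vanishes at $z=1+\lambda$, so $F_D$ is a polynomial of degree at most $D$. Clearly $F_D(0)=0$. Since $2/(1+\lambda)-1=\cos(\pi/D)$ and $T_D(\cos(\pi/D))=-1$, we have $F_D(1)=1$. For $0<z\le1$, the second factor lies in $[0,1]$, and the first satisfies
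\[
0\le\frac{\lambda z}{1+\lambda-z}=\frac{\lambda}{\lambda/z+(1/z-1)}\le\Big(1+\frac1\lambda\Big(\frac1z-1\Big)\Big)^{-1}.
\]
Now use $1/\lambda\ge D^2/4$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\xi$ be a sum of $M$ independent uniform signs. Then $\cos^M\theta=\E\cos(\xi\theta)$, so $z^M=\E\,T_{|\xi|}(z)$. Put $p_{D,M}(z)=\E[T_{|\xi|}(z)\mathbf 1\{|\xi|<D\}]$. On $[0,1]$, this polynomial is bounded by one and differs from $z^M$ by at most $\Pr[|\xi|\ge D]$. By Hoeffding's inequality, that probability is at most $2e^{-D^2/(2M)}$.
\end{proof}

\end{document}
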